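# The Number of Gradient Samples Needed for the Stable Recovery of Sparse Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the number of integer points in the cube $[-q,q]^d$, and let $B$ be the number in its inscribed Euclidean ball. Fix any trigonometric polynomial with frequencies in the cube. We show that its values and gradients at $O(s\log(sB))$ independent uniform points yield, with probability at least $0.9$, an $s$-term approximation whose $L^2$ error is within a constant factor of the best possible. Conversely, for $s\le B$, every nonadaptive scheme with this guarantee needs $\Omega(s\log(2B/s))$ points. For $s\le\sqrt B$ the optimal number of gradient samples is therefore of order $s\log B$, while function values alone require $\Omega(s\log M)$ points. For fixed $q$ and $s$ polynomial in $d$, these orders are $s\log d$ and $sd$. Our decoder scans the whole index set. A variant using $O(sq^2\log(2d)\log(2s))$ structured random points runs in polynomial time. We also show that, for normalized columns, derivatives never increase the restricted isometry constant. However, for $d\ge2$ and $500\le s\le M^{1/6}$, a constant at most $1/2$ still requires $\Omega(s\log M/\log s)$ points.

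**AMS subject classifications:** 65D15, 41A63, 42A10, 94A20

**Key words:** Gradient-enhanced recovery, compressed sensing, sparse Fourier expansions, sample complexity, restricted isometry property.

## 1 Introduction

Compressed sensing recovers a nearly sparse expansion from far fewer samples than it has coefficients [7]. A sample often comes with derivatives as well. Two settings motivate their use.

- **Uncertainty quantification.** An adjoint solve gives all $d$ partial derivatives of a quantity of interest at about the cost of one evaluation. The relevant cost is then the number of sampling points.
- **Sparse Hermite interpolation.** Each point contributes $d+1$ conditions, so one hopes to use about $d$ times fewer points.

Xu and Zhou [16] studied such data for sparse trigonometric polynomials. They proved that admissible directional derivatives lower the coherence, and they observed better recovery in experiments. They asked how derivatives are best used, and conjectured that derivatives also lower the restricted isometry constant. Behind both questions is a quantitative one: how many sampling points does the gradient save?

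### 1.1 The recovery of sparse trigonometric polynomials

Let $d,q\ge1$ be integers, and set
$$\Gamma=[-q,q]^d\cap\mathbb Z^d,\qquad M=\#\Gamma,\qquad B=\#\{k\in\mathbb Z^d:\|k\|_2\le q\}.$$
The torus $\mathbb T^d=[-\pi,\pi)^d$ carries the uniform probability measure, and $c_k$ denotes the Fourier coefficients of $f$. For $T\subset\Gamma$, let $\Pi(T)$ be the span of $\{e^{ik\cdot x}\}_{k\in T}$, and let $f_T$ be the orthogonal projection of $f$ onto it. Let $\Pi_s(\Gamma)$ be the union of the spaces $\Pi(T)$ with $\#T\le s$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We scale the derivatives by
$$D_0f=f,\qquad D_tf=(iq)^{-1}\partial_tf\quad(1\le t\le d),\qquad Df=(D_0f,\dots,D_df).$$
Then $\|D_th\|_2\le\|h\|_2$ for $h\in\Pi(\Gamma)$. For $f\in C^1(\mathbb T^d)$, put
$$\sigma_s(f)=\min_{g\in\Pi_s(\Gamma)}\ \max_{0\le t\le d}\|D_t(f-g)\|_2 .$$
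For $f\in\Pi(\Gamma)$, this is the usual best $s$-term error in $L^2$.

A *gradient sample* at $z_j$ is the vector
$$Y_j=Df(z_j)+\xi_j\in\mathbb C^{d+1}.\tag{1.1}$$
The noise vectors $\xi_j$ are i.i.d., independent of the points, and satisfy $\mathbb E\xi_j=0$ and $\mathbb E|\xi_{j,t}|^2\le\eta^2$. The entries of one noise vector may be dependent. Exact data correspond to $\eta=0$.

### 1.2 Our contribution

We consider two problems.

- **Problem 1.** Find the smallest $N$ for which some random set of $N$ points and some decoder achieve, from exact gradient samples,
$$\mathbb P\big(\|f-f^\#\|_2\le C_0\,\sigma_s(f)\big)\ge0.9\quad\text{for each } f\in\Pi(\Gamma).\tag{1.2}$$
Here $C_0$ is a sufficiently large absolute constant. The points are *nonadaptive*: they are drawn before any data are seen.
- **Problem 2.** Determine how derivatives affect the restricted isometry property (RIP).

Stability is essential in Problem 1, since Prony's method identifies an exactly sparse polynomial from $2s$ exact values. With values alone, (1.2) requires $\Omega(s\log(2M/s))$ points (see [15] and Theorem 4.1).

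Our main result is that gradients replace the cube by its inscribed ball. Theorems 3.1 and 4.1 show that, for $s\le B$, the answer $N^*$ to Problem 1 satisfies
$$c\,s\log(2B/s)\ \le\ N^*\ \le\ C\,s\log(sB).\tag{1.3}$$
The upper bound holds for all $s$ and uses independent uniform points. It assumes nothing about the location of the frequencies or the sizes of the coefficients. It also covers noisy data and general $C^1$ functions. The lower bound allows arbitrary nonadaptive points and arbitrary decoders.

To interpret (1.3), compare $\log M=d\log(2q+1)$ with
$$\log B\asymp\begin{cases}q^2\log(2d/q^2),&q^2\le d,\\ d\log(2q^2/d),&q^2\ge d.\end{cases}\tag{1.4}$$
Suppose that $s\le\sqrt B$. For fixed $q$, gradients save a factor of order at least $d/\log d$. For $q\ge d^{\gamma}$ with fixed $\gamma>1/2$, the lower bound has the same order as for values alone.

The decoder is not $\ell_1$ minimization. It accepts a frequency $l$ only if the empirical Fourier coefficient of the gradient at $l$ is close to $il$ times that of the function. The acceptance regions of different frequencies overlap at most $B$ times. This allows us to replace a union bound over $M$ events by a factor $B$. The decoder scans all of $\Gamma$, and Theorem 3.2 gives a polynomial-time variant on structured points.

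For Problem 2, Theorem 5.1 proves the conjecture of [16] for normalized columns, admissible directions and $2\le s\le\min(N,M)$. It also shows that the RIP requires $\Omega(s\log M/\log s)$ points when $d\ge2$ and $500\le s\le M^{1/6}$, whatever the directions and weights. So the RIP cannot explain the saving in (1.3).

### 1.3 Related work

The analyses of gradient-enhanced $\ell_1$ minimization in [10, 14, 16] concern coherence, null spaces and sufficient conditions for the RIP. They do not lower the order of the number of points. The closest recovery theorem is due to Adcock and Sui [1]. It gives an error bound in a stronger norm, from the same order of points as for function values. For block and multi-sensor measurements, savings are known under structural assumptions on the support [4, 6].

With values alone, Nakos, Song and Wang [13] obtain a guarantee stronger than (1.2) from $O(s\log s\log M)$ random samples, under a bound on the signal-to-noise ratio. Burstein, Iosevich and Krause [5] obtain the RIP from the same order of random grid points. Both counts are at least linear in $d$.

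Several of our ingredients have precedents. Reading a frequency from the ratio of a derivative to a value is used in time-frequency reassignment [3] and in exact sparse interpolation [11]. The Gaussian shift in Section 2 comes from the proof of the dual Sudakov inequality [12, Section 3.3], and the ghost sample is the classical device of Vapnik and Chervonenkis. Removing coefficients with fresh measurements is standard [8], as is hashing by rank-1 lattices [9]. Lemma 4.2 follows the Gaussian channel method of Price and Woodruff [15].

### 1.4 Organization

Section 2 analyzes the test for large coefficients. Sections 3 and 4 prove the upper and lower bounds for Problem 1. Section 5 treats Problem 2, and Section 6 concludes.

## 2 A consistency test for large coefficients

Let $z$ be uniform on $\mathbb T^d$. Let $V\in\mathbb C^{d+1}$ be a random vector such that, for some numbers $R$ and $a_l$,
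$$\mathbb E|V_t|^2\le R^2\quad(0\le t\le d),\qquad \mathbb E\big[Ve^{-il\cdot z}\big]=a_l\,(1,l/q)\quad(l\in\Gamma).\tag{2.1}$$
Later $V$ will be a gradient sample of a residual, whose Fourier coefficients are the $a_l$.

### 2.1 Preliminary results

Set
$$u=\min(q^2,d),\qquad p=2+\log(d/u),\qquad \varrho=q\,(d/q^2)^{1/p}.$$
Then $1\le\varrho\le e\sqrt u$. Counting vectors with $u$ entries equal to $\pm1$ and the rest zero gives $B\ge(2d/u)^u$. Hence
$$p\varrho^2\le C\log B.\tag{2.2}$$
We also have $B\ge(2\lfloor q/\sqrt d\rfloor+1)^d$. Every integer point of the ball satisfies $\|k\|_1\le q\sqrt u$, so $B\le\binom{2d+\lfloor q\sqrt u\rfloor}{2d}$. These three bounds prove (1.4).

On $\mathbb C^d$ we use the norm $\|y\|_*=(q^{-2}\sum_t|y_t|^p)^{1/p}$. Since $|k_t|^2\le|k_t|^p$ for integers,
$$k\in\mathbb Z^d,\ \|k\|_*\le1\quad\Longrightarrow\quad\|k\|_2\le q.\tag{2.3}$$
For $x=(x_0,x')\in\mathbb C\times\mathbb C^d$ and $l\in\Gamma$, define a norm and a seminorm by
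$$|||x|||=\varrho|x_0|+\|qx'\|_*,\qquad \Delta_l(x)=\|qx'-x_0\,l\|_* .$$
As $\|l\|_*\le\varrho$, both $|x_0|$ and $\Delta_l(x)$ are at most $|||x|||$. For random $x$, Jensen's inequality gives
$$\mathbb E\|qx'\|_*\le\varrho\max_t\|x_t\|_{L^p},\qquad \mathbb E|||x|||\le2\varrho\max_t\|x_t\|_{L^p}.\tag{2.4}$$

### 2.2 Analysis of the test

Let $0<\theta\le R$, and let $(z_j,V_j)_{j=1}^m$ be independent copies of $(z,V)$. Obtain $\tilde V_j$ from $V_j$ by setting to zero every entry of modulus greater than $R\sqrt{m/p}$. Put
$$X(l)=\frac1m\sum_j\tilde V_je^{-il\cdot z_j},\qquad v_t=\Big(\frac1m\sum_j|\tilde V_{j,t}|^2\Big)^{1/2}.$$
Call the sample *regular* if $v_0\le8R$ and $\|qv'\|_*\le128\varrho R$. For a regular sample, the test returns
$$L=\{l\in\Gamma:\ |X_0(l)|\ge\theta/2,\ \ \Delta_l(X(l))\le\theta/100\}.$$
Otherwise it returns $L=\emptyset$.

**Theorem 2.1.** *Assume (2.1). If $0<\delta\le1/2$ and $m\ge C(R/\theta)^2\log(B/\delta)$, then:*

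*(i) each $l\in\Gamma$ with $|a_l|\ge\theta$ belongs to $L$ with probability at least $7/8$;*

*(ii) with probability at least $1-\delta$, every $l\in L$ satisfies $|a_l|\ge\theta/8$.*

*Proof.* By scaling, take $R=1$. Write $b=\theta/100$ and $\beta=\sqrt{p/m}$. By (2.2), the ratio $\varrho\beta/b$ is as small as we wish once the constant in the hypothesis is large.

*Step 1: a fixed frequency.* We have $\beta^2|\tilde V_t|^2\le1$, and $e^x\le1+2x$ on $[0,1]$. Therefore
$$\mathbb Ee^{pv_t^2}\le(1+2\beta^2)^m\le e^{2p}.$$
Using $x\le e^{x-1}$, we get $\mathbb Ev_t^{2p}\le e^p$, so $\|v_t\|_{L^p}\le2$. Also $\mathbb Ev_0^2\le1$. By (2.4) and Markov's inequality, the sample is regular with probability at least $31/32$.

Truncation changes each coordinate of $\mathbb EX(l)$ by at most $\beta\,\mathbb E|V_t|^2\le\beta$. The moment form of Bernstein's inequality gives
$$\|X_t(l)-\mathbb EX_t(l)\|_{L^p}\le C\Big(\sqrt{p/m}+\frac{p}{m\beta}\Big)=2C\beta .$$
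Hence $\mathbb E|||X(l)-a_l(1,l/q)|||\le C\varrho\beta\le b/32$. It follows that the event
$$\mathcal E_l=\{\text{the sample is regular and }|||X(l)-a_l(1,l/q)|||\le b\}$$
has probability at least $15/16$. Since $\Delta_l$ vanishes at $(1,l/q)$, this proves (i).

*Step 2: symmetrization.* Let $\mathcal F$ be the event that $L$ contains some $l$ with $|a_l|<\theta/8$. Draw an independent second sample, marked by bars, and put $Z(l)=X(l)-\bar X(l)$.

On $\mathcal F$, select the first offending $l$ in a fixed order. The second sample satisfies $\mathcal E_l$ with conditional probability at least $1/2$. In that case $|Z_0(l)|\ge\theta/3$ and $\Delta_l(Z(l))\le2b$. So $Z(l)$ lies in one of the four closed convex sets
$$E_{l,\omega}=\{x:\operatorname{Re}(\omega x_0)\ge\theta/5,\ \Delta_l(x)\le2b\},\qquad\omega\in\{\pm1,\pm i\}.$$
Both samples are then regular, so the numbers $w_t=(v_t^2+\bar v_t^2)^{1/2}$ satisfy
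$$w_0\le16,\qquad|||w|||\le272\varrho.\tag{2.5}$$
Thus $\mathbb P(\mathcal F)\le2\mathbb P(\mathcal G)$, where $\mathcal G$ is the event that (2.5) holds and $Z(l)\in E_{l,\omega}$ for some $l,\omega$.

Exchange the $j$th members of the two samples according to independent random signs $\epsilon_j$. This preserves the joint law and the vector $w$. We may therefore fix two samples satisfying (2.5) and bound the probability over the signs.

Let $\mathbf A\in\mathbb C^{(d+1)\times2m}$ have as columns the $2m$ truncated sample vectors, divided by $m$. Its $t$th row has norm $w_t/\sqrt m$. After the exchange,
$$Z(l)=\mathbf Ay(l),\qquad y(l)=\big((\epsilon_je^{-il\cdot z_j})_{j\le m},\ (-\epsilon_je^{-il\cdot\bar z_j})_{j\le m}\big).$$
The matrix $\mathbf A$ is the same for every $l$. This lets us compare all the events with a single measure.

*Step 3: comparison with a Gaussian measure.* Let $\gamma$ be the probability measure on $\mathbb C^{2m}$ with density proportional to $e^{-\|y\|_2^2/8}$. Set $\mathcal K=\{y:|||\mathbf Ay|||\le b\}$. Gaussian moment bounds and (2.5) give
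$$\int|||\mathbf Ay|||\,d\gamma\le C\beta\,|||w|||\le b/2,$$
so $\gamma(\mathcal K)\ge1/2$. Since $\mathcal K$ is symmetric, Jensen's inequality yields
$$\gamma(y+\mathcal K)\ge e^{-\|y\|_2^2/8}\gamma(\mathcal K)\ge\tfrac12e^{-\|y\|_2^2/8}\quad\text{for all }y.\tag{2.6}$$

Discard the pairs $(l,\omega)$ for which the preimage $\mathbf A^{-1}E_{l,\omega}$ is empty. For the others, let $y_{l,\omega}$ be its point of smallest norm. The bound on row $0$ of $\mathbf A$ gives $\|y_{l,\omega}\|_2\ge\theta\sqrt m/80$.

By convexity, every $y$ in this preimage satisfies $\operatorname{Re}\langle y,y_{l,\omega}\rangle\ge\|y_{l,\omega}\|_2^2$. Moreover, $\operatorname{Re}\langle y(l),y_{l,\omega}\rangle$ is a Rademacher sum whose squared coefficients total at most $2\|y_{l,\omega}\|_2^2$. Hoeffding's inequality and (2.6) give
$$\mathbb P_\epsilon\big(Z(l)\in E_{l,\omega}\big)\le e^{-\|y_{l,\omega}\|_2^2/4}\le2e^{-cm\theta^2}\,\gamma(y_{l,\omega}+\mathcal K).\tag{2.7}$$

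*Step 4: bounded overlap.* Suppose that $y$ lies in both $y_{l,\omega}+\mathcal K$ and $y_{l',\omega}+\mathcal K$, and let $x=\mathbf Ay$. Then $|x_0|\ge\theta/5-b=19b$, while
$$|x_0|\,\|l-l'\|_*\le\Delta_l(x)+\Delta_{l'}(x)\le6b.$$
By (2.3), $\|l-l'\|_2\le q$. So for each $\omega$, no point lies in more than $B$ of these translates, and
$$\sum_l\gamma(y_{l,\omega}+\mathcal K)\le B.$$
Summing (2.7) gives $\mathbb P(\mathcal F)\le16Be^{-cm\theta^2}\le\delta$. $\square$

## 3 Recovery analysis for Problem 1

### 3.1 Independent uniform points

**Theorem 3.1.** *There is a decoder, depending only on $s,d,q$, with the following property. Fix $f\in C^1(\mathbb T^d)$. Given the samples (1.1) at*
$$N\ge Cs\log(sB)$$
*independent uniform points, it returns $f^\#\in\Pi_s(\Gamma)$ such that, with probability at least $0.9$,*
$$\|f-f^\#\|_2\le C\big(\sigma_s(f)+\eta\big).$$

In particular, each $f\in\Pi_s(\Gamma)$ is recovered exactly from exact data with this probability. The proof uses a standard fact. Write $\|\cdot\|_{\rm emp}$ for the root mean square over a sample.

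**Lemma 3.1** ([7, Theorem 12.12]). *Fix $U\subset\Gamma$ with $\#U\le n$. For at least $Cn\log(2n)$ independent uniform points, with probability at least $0.99$,*
$$\tfrac12\|h\|_2\le\|h\|_{\rm emp}\le2\|h\|_2\quad\text{for all }h\in\Pi(U).$$

**The decoder.** Let $K$ be an absolute integer constant, fixed below, and let $\delta=1/(100Ks)$. Split the sample into a reference part, a stream and a final part. The reference and final parts have the size required by Lemma 3.1 for $n=(K+1)s$.

Write $Y_0$ for the observed function value. For $T\subset\Gamma$, let $h_T\in\Pi(T)$ be a least-squares fit to $Y_0$ on the reference part. Let $r(T)=\|Y_0-h_T\|_{\rm emp}$ be its residual there. Start with $T=\emptyset$, and repeat the following *round*.

1. Set $T_0=T$. Let $R$ be the integer power of two in $[5r(T_0),10r(T_0))$.
2. For $\theta=R,R/2,R/4,\dots$, call the test of Theorem 2.1 on $V=Y-Dh_{T_0}(z)$, using the next unused samples of the stream. Add its output to $T$. End the round as soon as $r(T)\le r(T_0)/16$.

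The *cost* of a call is $(R/\theta)^2$. Stop if a round would start with $r(T)=0$, if the next call would raise the total cost above $Ks$, or if adding an output would make $\#T>(K+1)s$. In the last case, discard that output.

Finally, fit $Y_0$ from $\Pi(T)$ by least squares on the final part, and keep the $s$ largest terms. The decoder uses $O(s\log(sB))$ samples in all.

*Proof of Theorem 3.1.* By Parseval's identity, the minimum defining $\sigma_s(f)$ is attained at some $f_S$ with $\#S\le s$. Put
$$\tau=\sigma_s(f)+\eta,\qquad e(T)=\|f_{S\setminus T}\|_2,\qquad U=S\cup\{l\in\Gamma:|c_l|>\tau/\sqrt{Ks}\}.$$
Then $\#U\le(K+1)s$.

*Step 1: the reference part.* With probability at least $0.98$, the conclusion of Lemma 3.1 holds for $U$ and, by Markov's inequality, $\|Y_0-f_U\|_{\rm emp}\le10\tau$. Condition on such a reference part. For every $T\subset U$,
$$r(T)\le\|Y_0-f_T\|_{\rm emp}\le2e(T)+12\tau,\qquad e(T)\le\|f_U-h_T\|_2\le2r(T)+20\tau .$$
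Call $T$ *active* if $T\subset U$ and $e(T)>40\tau$. For active $T$, these inequalities give
$$r(T)/3\le e(T)\le4r(T).\tag{3.1}$$
They also show that a fresh sample satisfies, for every $t$,
$$\big(\mathbb E|Y_t-D_th_T(z)|^2\big)^{1/2}\le\tau+\|f_U-h_T\|_2\le5r(T).$$
Thus (2.1) holds in every round that starts at an active set $T_0$, and $a_l=c_l$ for $l\notin T_0$.

*Step 2: the total cost.* For this step, ignore the stopping rules and supply an infinite stream. Let $W$ be the cost spent until $T$ first ceases to be active. We claim that
$$\mathbb EW\le C_1s,\quad\text{with $C_1$ independent of $K$.}\tag{3.2}$$

If a round ends at an active set, then (3.1) gives $e(T)\le\frac34e(T_0)$. Such a round finds a new element of $S$. So at most $s$ rounds start at active sets, and their values of $R$ are distinct.

Let $\alpha=10^{-6}$ and
$$F(\theta)=\sum_{k\in S,\ |c_k|<\theta}|c_k|^2.$$
Call a pair $(R,\theta)$ of powers of two *coarse* if $F(\theta)>\alpha R^2$, and *fine* otherwise. Summing geometric series, first in $R$ and then in $\theta$, we obtain
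$$\sum_{(R,\theta)\text{ coarse}}\frac{R^2}{\theta^2}\le\frac4{3\alpha}\sum_\theta\frac{F(\theta)}{\theta^2}=\frac4{3\alpha}\sum_{k\in S}\ \sum_{\theta>|c_k|}\frac{|c_k|^2}{\theta^2}\le\frac{2s}{\alpha}.\tag{3.3}$$
This bounds the cost of all coarse calls.

In a given round, let $\theta_R\le R$ be the largest fine threshold, and put $n_R=(R/\theta_R)^2$. Either $n_R=1$, or the pair $(R,2\theta_R)$ is coarse. By (3.3), the sum of $n_R$ over the rounds is at most $s+8s/\alpha$.

Suppose that the round continues at an active set after $\nu\ge1$ fine calls. Then
$$e(T)\ge r(T)/3>r(T_0)/48>R/480,$$
so $e(T)^2>2\alpha R^2$. Coefficients smaller than $\theta_R$ contribute at most $\alpha R^2$ to $e(T)^2$. By Theorem 2.1(i), any other frequency in $S\setminus T_0$ survives $\nu$ fine calls with probability at most $8^{-\nu}$.

Since $e(T_0)\le R$, Markov's inequality bounds the probability of a $(\nu+1)$st fine call by $8^{-\nu}/\alpha$. Given the past, the expected cost of the fine calls in this round is therefore at most
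$$\sum_{\nu\ge0}4^\nu n_R\,8^{-\nu}/\alpha=2n_R/\alpha .$$
Summing over the rounds proves (3.2).

*Step 3: conclusion.* Fix $K\ge100C_1$, so that $\mathbb P(W>Ks)\le0.01$. A call made at an active set and within the budget has $R>50\tau$ and $\theta\ge R/\sqrt{Ks}$. Hence $\theta/8>\tau/\sqrt{Ks}$. By Theorem 2.1(ii), the call adds a frequency outside $U$ with conditional probability at most $\delta$. There are at most $Ks$ such calls.

So, with overall probability at least $0.96$, the decoder reaches a set with $e(T)\le40\tau$ before any stopping rule applies. The set only grows afterwards. Its final value satisfies $\|f-f_T\|_2+\eta\le41\tau$.

The final part is independent of $T$. With probability at least $0.98$, it satisfies Lemma 3.1 for $T$, and $\|Y_0-f_T\|_{\rm emp}\le410\tau$ on it. The least-squares fit $h$ then obeys
$$\|h-f_T\|_2\le2\|h-f_T\|_{\rm emp}\le2\|Y_0-f_T\|_{\rm emp}\le820\tau.$$
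Keeping its $s$ largest terms changes it by at most $\|h-f_S\|_2\le C\tau$. $\square$

**Remark 3.1.** To reach success probability $1-\epsilon$, repeat the procedure $O(\log(1/\epsilon))$ times on independent samples. Choose the output with the smallest median distance to all the outputs.

### 3.2 A polynomial-time variant

**Theorem 3.2.** *For $f\in\Pi(\Gamma)$, the guarantee of Theorem 3.1 can be attained from a nonadaptive random set of $O(sq^2\log(2d)\log(2s))$ points, using a number of operations on real numbers that is polynomial in $s,d,q$.*

*Proof.* The preceding proof uses only properties (i) and (ii) of the test. We give another test with these properties. Consider a call of cost $n=(R/\theta)^2$, and choose a prime $m\in[Cnq^2,2Cnq^2]$ with $C$ large. Draw $g$ uniformly from $\{0,\dots,m-1\}^d$. For a uniform shift $y\in\mathbb T^d$ and each residue $\nu$ modulo $m$, form
$$X^\nu=\frac1m\sum_{j=0}^{m-1}V\Big(y+\frac{2\pi jg}m\Big)e^{-2\pi ij\nu/m}=\sum_{l\cdot g\equiv\nu}a_le^{il\cdot y}(1,l/q)+\zeta .$$
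Each coordinate of the noise $\zeta$ has variance at most $R^2/m$. Round $\operatorname{Re}(qX^\nu_t/X^\nu_0)$ to the nearest integer, using $0$ if the denominator vanishes. Repeat with $O(\log(2d))$ independent shifts and the same $g$, and take the median for each $t$. This gives one candidate frequency for each $\nu$. Discard candidates outside $\Gamma$.

Fix $k$ with $|a_k|\ge\theta$, and let $\nu\equiv k\cdot g$. Since $m>2q$, every other $l\in\Gamma$ has residue $\nu$ with probability $1/m$. With probability at least $31/32$, the sum of $|a_l|^2$ over these colliding frequencies is at most $32R^2/m$.

Given such a $g$, each coordinate of $X^\nu-a_ke^{ik\cdot y}(1,k/q)$ has mean square at most $33R^2/m\le\theta^2/(100q)^2$. For fixed $t$, coordinates $0$ and $t$ both have modulus at most $\theta/(10q)$ with probability at least $0.98$. In that case $|qX^\nu_t/X^\nu_0-k_t|\le2/9$. By Hoeffding's inequality, the medians recover all $d$ coordinates of $k$ with probability at least $31/32$.

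Next, estimate $a_l$ for the at most $m$ candidates, using medians of means on $O(n\log(m/\delta))$ fresh uniform points. With probability at least $1-\delta$, all the errors are at most $\theta/4$. Keep the candidates whose estimates have modulus at least $\theta/2$. Properties (i) and (ii) follow.

Costs are powers of four not exceeding $Ks$. For each possible cost $n$, draw $\lfloor Ks/n\rfloor$ lattice designs in advance. Also draw $O(s\log(2sq))$ uniform points for the estimation and least-squares steps. This gives a nonadaptive set of the stated size. No step enumerates $\Gamma$. $\square$

## 4 Lower bounds for Problem 1

**Theorem 4.1.** *Suppose that a nonadaptive random set of $N$ points and a possibly randomized decoder achieve (1.2) from exact data, for some $C_0\ge1$.*

*(i) If values and gradients are used and $s\le B$, then $N\ge c\,C_0^{-2}s\log(2B/s)$.*

*(ii) If only values are used and $s\le M$, then $N\ge c\,C_0^{-2}s\log(2M/s)$.*

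Part (ii) is the known bound for linear measurements [15], included for comparison. Counting the $(d+1)N$ measurements does not give (i), so we use their structure. The data at $z_1,\dots,z_N$ are equivalent to the numbers $\sum_{l\in\Gamma}P(l)c_l$, where $P$ ranges over the space $\mathcal P$ of functions
$$P(l)=\sum_{j=1}^N(\alpha_j+\beta_j\cdot l)\,e^{il\cdot z_j},\qquad\alpha_j\in\mathbb C,\ \beta_j\in\mathbb C^d.$$
An affine function of $k+x-y$ is a function of $x$ plus a function of $y$. Therefore, for every $P\in\mathcal P$ and every $k$,
$$\operatorname{rank}\,[P(k+x-y)]_{x,y}\le2N,\tag{4.1}$$
whatever the dimension. For a strictly positive probability vector $\mu$ on $\Gamma$, define
$$\kappa(k)=\sup\Big\{|P(k)|^2:\ P\in\mathcal P,\ \sum_l\mu(l)|P(l)|^2\le1\Big\}.$$

**Lemma 4.1.** *There is a choice of $\mu$, depending only on $d$ and $q$, such that for every set of $N$ points,*
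$$\kappa(k)\le2N\exp(30\|k\|_2^2/q^2)\quad\text{whenever }\|k\|_\infty\le\lceil q/2\rceil .$$

*Proof.* Let $n=q+2$. Set $\varphi(j)=\sqrt{2/n}\,\sin(\pi(j+1)/n)$ for $0\le j\le q$, and $\varphi(j)=0$ otherwise. This is the Fejér–Korovkin window. It has unit norm, and its autocorrelation $\psi$ is even, with
$$\psi(j)=\sum_\nu\varphi(\nu)\varphi(\nu+j)=\frac{n-j}n\cos\frac{\pi j}n+\frac1n\cot\frac\pi n\,\sin\frac{\pi j}n\qquad(0\le j\le q).$$
Thus $\psi(j)\ge1/6$ for $|j|\le\lceil q/2\rceil$. By the triangle inequality,
$$1-\psi(j)=\tfrac12\|\varphi-\varphi(\cdot+j)\|_2^2\le j^2(1-\psi(1))\le5j^2/q^2.$$
Together these bounds give $\psi(j)\ge e^{-15j^2/q^2}$ in that range.

For $x\in\{0,\dots,q\}^d$, let $\phi(x)=\prod_t\varphi(x_t)$, and define
$$\mu(l)=\sum_{x-y=l}\phi(x)^2\phi(y)^2.$$
Suppose that $\sum_l\mu(l)|P(l)|^2\le1$. The matrix $[\phi(x)\phi(y)P(x-y)]$ has Frobenius norm at most $1$. By (4.1), its nuclear norm is at most $\sqrt{2N}$.

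The sum of its entries with $x-y=k$ equals $P(k)\prod_t\psi(k_t)$. This sum is its inner product with a partial permutation matrix, so it has modulus at most $\sqrt{2N}$. $\square$

**Lemma 4.2.** *Let the data be given by any random space $\mathcal P$ of functions on $\Gamma$, independent of $f$, and suppose that (1.2) is achieved. Fix $\mu$ and a set $\Lambda\subset\Gamma$ with $\#\Lambda\ge s$. If the average of $\kappa$ over $\Lambda$ is always at most $\kappa_0$, then*
$$\kappa_0\ge c\,C_0^{-2}s\log(2\#\Lambda/s).$$

*Proof.* Choose $s$ disjoint blocks in $\Lambda$, each of size $b=\lfloor\#\Lambda/s\rfloor$. Let $x$ have exactly one entry $\pm1$ in each block and zeros elsewhere, with independent uniform positions and signs. Let $g$ have independent circular complex Gaussian entries of variance $\sigma^2\mu(l)$, where $\sigma^2=s/(800C_0^2)$. Take $f$ with coefficient vector $x+g$. Then $\sigma_s(f)\le\|g\|_2$.

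With probability at least $0.8$, recovery succeeds and $\|g\|_2^2\le10\sigma^2$. Let $\hat x$ be the possible value of $x$ nearest to the recovered coefficients. On this event,
$$\|\hat x-x\|_2^2\le4(C_0+1)^2\|g\|_2^2\le s/5.$$
Each wrong block contributes at least $2$, so at most $s/10$ blocks are wrong. The error probability, averaged over blocks, is thus at most $0.3$. The blocks are independent and each takes $2b$ values. Fano's inequality and concavity bound the mutual information from below:
$$I(x;\hat x)\ge s\big(\log(2b)-H(0.3)-0.3\log(2b-1)\big)\ge cs\log(2b),$$
where $H$ is the binary entropy function.

Now condition on the design, and choose a basis $P_\nu$ of $\mathcal P$ that is orthonormal in $\ell^2(\mu)$. Then $\kappa(l)=\sum_\nu|P_\nu(l)|^2$. The data are the numbers $\sum_lP_\nu(l)x_l$, each observed with independent Gaussian noise of variance $\sigma^2$. The capacity bound for Gaussian channels, together with $\log(1+y)\le y$, gives
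$$I(x;\hat x)\le\sigma^{-2}\,\mathbb E\sum_\nu\Big|\sum_lP_\nu(l)x_l\Big|^2\le\frac{\#\Lambda\,\kappa_0}{b\,\sigma^2}\le1600\,C_0^2\kappa_0 .$$
Comparing the two bounds proves the lemma. $\square$

*Proof of Theorem 4.1.* For (ii), take $\Lambda=\Gamma$ and $\mu$ uniform. The average of $\kappa$ is then the dimension of the space of measurements, which is at most $N$.

For (i), set $\Lambda_\nu=\{k\in\mathbb Z^d:\|k\|_\infty\le\lceil q/2\rceil,\ \|k\|_2^2\le\nu q^2\}$. The two lemmas give
$$N\ge c\,e^{-30\nu}C_0^{-2}\,s\log(2\#\Lambda_\nu/s)\qquad(s\le\#\Lambda_\nu).\tag{4.2}$$

Map the integer points of the ball into $\Lambda_1$ by replacing each coordinate with $|k_t|>q/2$ by $\operatorname{sign}(k_t)\lceil|k_t|/2\rceil$. A replaced coordinate still exceeds $q/4$ in modulus. An image point has fewer than $16$ coordinates that large, and each has at most three possible preimages. Hence $B\le3^{16}\#\Lambda_1$.

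The guarantee for $s$ implies the guarantee for $s'=\min(s,\#\Lambda_1)$. For $s\le B$ we have $s'\ge cs$ and $\#\Lambda_1/s'\ge\max(1,cB/s)$. Applying (4.2) to $s'$ with $\nu=1$ proves (i). $\square$

**Corollary 4.1.** *Let $N^*$ be the answer to Problem 1, with $C_0$ the error constant of Theorem 3.1.*

*(i) For all $d,q$ and $s\le\sqrt B$, we have $N^*\asymp s\log B$, with absolute constants.*

*(ii) Fix $q$ and $\gamma\ge1$. For all sufficiently large $d$ and all $s\le d^\gamma$, we have $N^*\asymp s\log d$, with constants depending on $q$ and $\gamma$. Values alone require at least $csd$ points.*

*Proof.* Part (i) follows from Theorems 3.1 and 4.1. For the upper bound in (ii), use $B\le(2d+1)^{q^2}$. For the lower bound, use (4.2) with $\nu=\lceil\gamma\rceil+1$ and $\#\Lambda_\nu\ge\binom d\nu$. The last assertion follows from Theorem 4.1(ii). $\square$

## 5 RIP analysis for Problem 2

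Let $\mathbf W$ be any matrix with $d+1$ columns, and suppose that $\mathbf WDf(z_j)$ is measured at each point. This includes every choice of directions and of the weight $\alpha$ in [16, Section 2]. Assume that $w_l=\|\mathbf W(1,l/q)\|_2>0$ on $\Gamma$, and put $u_l=\mathbf W(1,l/q)/w_l$.

The column-normalized matrices without and with derivatives are
$$\mathbf\Phi=N^{-1/2}[e^{il\cdot z_j}]_{j,l},\qquad\tilde{\mathbf\Phi}=N^{-1/2}[u_le^{il\cdot z_j}]_{j,l}.$$
As usual, $\delta_s(\mathbf\Phi)$ is the supremum of $\big|\|\mathbf\Phi x\|_2^2-1\big|$ over $s$-sparse unit vectors. Call $\mathbf W$ *admissible* if no two of the $u_l$ are parallel. For the measurements in [16], this agrees with the definition given there.

**Theorem 5.1.** *(i) For every point set, $\delta_s(\tilde{\mathbf\Phi})\le\delta_s(\mathbf\Phi)$. If $\mathbf W$ is admissible, $2\le s\le\min(N,M)$, and the points are independent and uniform, then the inequality is almost surely strict.*

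*(ii) Let $d\ge2$ and $500\le s\le M^{1/6}$. For every point set and every $\mathbf W$ as above, $\delta_s(\tilde{\mathbf\Phi})\le1/2$ implies $N\ge cs\log M/\log s$.*

We use the following rank bound.

**Lemma 5.1** (Alon [2]). *Suppose that a real $n\times n$ matrix has diagonal entries of modulus at least $1/2$ and off-diagonal entries of modulus at most $\epsilon$, where $1/(2\sqrt n)\le\epsilon<1/4$. Then its rank is at least $c\log n/(\epsilon^2\log(1/\epsilon))$.*

*Proof of Theorem 5.1.* (i) Given $x$, define vectors $x^\nu$ by $x^\nu_l=(u_l)_\nu x_l$. Their supports lie in that of $x$, and
$$\|\tilde{\mathbf\Phi}x\|_2^2=\sum_\nu\|\mathbf\Phi x^\nu\|_2^2,\qquad\|x\|_2^2=\sum_\nu\|x^\nu\|_2^2.\tag{5.1}$$
This proves the weak inequality.

For strictness, fix $T$ with $\#T=s$, and let $G=\mathbf\Phi_T^*\mathbf\Phi_T$. Almost surely $G$ has no zero entry. We claim that its eigenvalues are also almost surely simple. The discriminant of its characteristic polynomial is analytic in the points, so one example suffices.

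Take $z_j=\epsilon ja$, where the numbers $l\cdot a$, $l\in T$, are distinct. As $\epsilon\to0$, every $\nu\times\nu$ minor of $\mathbf\Phi_T$ is $O(\epsilon^{\nu(\nu-1)/2})$. The Vandermonde minors from consecutive rows have exactly this order. The singular values therefore have the distinct orders $1,\epsilon,\dots,\epsilon^{s-1}$, which proves the claim.

Suppose that $\|\tilde{\mathbf\Phi}x\|_2^2$ equals an extreme eigenvalue of $G$ for some unit vector $x$ supported on $T$. By (5.1), all the $x^\nu$ are multiples of one eigenvector $y$. Since $G$ has no zero entry, $y$ has at least two nonzero coordinates. The corresponding vectors $u_l$ are then parallel, which contradicts admissibility. So both ends of the spectrum move strictly inward, for each of the finitely many sets $T$.

(ii) Let $x\in\ker\tilde{\mathbf\Phi}$. Split its coordinates, in decreasing order of modulus, into blocks $T_0,T_1,\dots$ of size $s$. The RIP gives
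$$\|x\|_\infty\le\|x_{T_0}\|_2\le\sqrt3\sum_{\nu\ge1}\|x_{T_\nu}\|_2\le\sqrt{3/s}\,\|x\|_1 .$$
By duality, each coordinate vector lies within $\sqrt{3/s}$ of the row space in the maximum norm. So for every $k\in\Gamma$ there is $P\in\mathcal P$ with
$$\big|P(l)/w_l-\mathbf 1_{l=k}\big|\le\sqrt{3/s}\qquad(l\in\Gamma).$$

Let $k^*$ maximize $w_l$. Write $k^*=k'+k''$ by splitting its coordinates into two nearly equal halves. Since
$$(1,k^*/q)=(1,k'/q)+(1,k''/q)-(1,0),$$
some $k\in\{k',k'',0\}$ has $w_k\ge w_{k^*}/3$. This $k$ vanishes on a set of $\lfloor d/2\rfloor$ coordinates.

Let $x,y$ range over the vectors supported on that set with entries in $\{0,\dots,q\}$. The matrix $[\operatorname{Re}P(k+x-y)/w_k]$ has order $(q+1)^{\lfloor d/2\rfloor}\ge M^{1/6}$. Its diagonal entries are at least $1/2$, and its other entries have modulus at most $\sqrt{27/s}<1/4$. By (4.1), its rank is at most $4N$. Lemma 5.1 completes the proof. $\square$

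**Remark 5.1.** By [5, Theorem 1.6], $O(s\log s\log M)$ values on the grid suffice for $\delta_s\le1/2$. In the range of Theorem 5.1(ii), derivatives therefore save at most a factor $O(\log^2s)$ in the smallest number of points that gives the RIP.

## 6 Conclusion

For $s\le\sqrt B$, the optimal number of nonadaptive gradient samples for stable $s$-term recovery is of order $s\log B$. Independent uniform points attain this order for every support. For fixed degree and polynomial sparsity, the dependence on the dimension drops from linear to logarithmic. Three questions remain.

- Can a convex program, such as $\ell_1$ minimization with weights computed from the data, attain Theorem 3.1? Is there a polynomial-time decoder for independent points?
- What is the exact order when $s$ is much larger than $\sqrt B$, outside the range of Corollary 4.1(ii)?
- What replaces the inscribed ball for higher derivatives, or for expansions in orthogonal polynomials?
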